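# The Price of Unimodality: Sharp Limits on the Gain of Unimodal Beam Codebooks in mmWave Massive MISO

Claude

*Autonomous unpublished manuscript*

**Abstract—** Several fast beam alignment algorithms for millimeter wave (mmWave) multiple-input-single-output (MISO) systems assume that the received signal strength is a unimodal function of the beam index. We ask how much beamforming gain a codebook can offer if it is to make this assumption true. We allow any number of beams, any antenna weights and any ordering of the beams. Let $M$ be the number of antennas, and let a reflected path have power at most $\eta$ relative to the line-of-sight path. We prove that the best gain that can be guaranteed in every direction is of order $\min\{M,\eta^{-1/3}\}$, and we find the sharp constant on both sides of the transition. If $\eta\to0$ and $\eta M^3\to\infty$, the best gain is asymptotic to $(4/\eta)^{1/3}$, so further antennas do not help. If $M\to\infty$ and $\eta M^3\to0$, it is asymptotic to $M/\mathcal A_1$, where $\mathcal A_1$ is the monotone-delta constant of Fourier analysis. This is a loss of 1.06 dB. For beams indexed in angular order, $M$ beams already attain the asymptotically optimal mean gain under line of sight, and the DFT codebook is within 0.06 dB of it.

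**Index Terms—** mmWave, transmit beamforming, unimodal bandits, codebook design

## I. INTRODUCTION

Millimeter wave links rely on large antenna arrays to overcome path loss. An array of $M$ antennas can raise the received power by a factor of $M$, but only within a narrow beam. The transmitter must therefore search a codebook for a good beam before it sends data, and this search consumes pilots.

The search is much faster when the mean received signal strength (RSS) is unimodal in the beam index, because a few comparisons then eliminate a constant fraction of the beams. Ghosh, Hanawal and Zlatanov [1] use this in their UB3 algorithm, whose error bound depends only logarithmically on the number of beams $K$. They support the assumption in two steps. Under line of sight (LOS), they appeal to the unimodality of the discrete Fourier transform (DFT) codebook [2]. They then neglect the non-line-of-sight (NLOS) paths, which are about 10 dB weaker.

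Unimodality, however, depends on the codebook as well as on the channel. The DFT codebook has exactly $M$ beams, and it loses 3.92 dB when the receiver lies between two of them. Finer steering codebooks resolve the sidelobes, and a reflected path adds a second peak. Both effects can be suppressed by reshaping the beams, at some cost in gain. In this work, we determine the least possible cost.

Our contributions are the following.

- We prove that a codebook which stays unimodal under a reflected path of relative power $\eta$ guarantees a gain of at most $(1+o(1))(4/\eta)^{1/3}$, for every array size. We construct codebooks that attain this bound.
- Under pure LOS, we prove that every unimodal codebook asymptotically loses at least 1.06 dB in some direction. This loss is attainable whenever $\eta=o(M^{-3})$.
- We show that, for unimodal codebooks in angular order, using more than $M$ beams does not improve the leading term of the mean gain.
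- We show that phase shifters alone cannot form a sidelobe-free beam when $M\ge3$, and we bound the size of a unimodal codebook obtained by steering a phase-only beam.

### A. Related Work

Unimodal bandits were studied in [3] and applied to beam alignment in [1], [2], [4]. The authors in [5] give asymptotically optimal fixed-confidence algorithms, and the authors in [6] convert such algorithms to the fixed-budget setting. These works take the arms as given. The closest result on the assumption itself is [2, Thm. 1], which shows that the DFT codebook is cyclically unimodal for a single path. The same paper observes that several paths produce several peaks. Work on codebook design, such as [7], optimizes gain and coverage without a unimodality constraint.

Single patterns without sidelobes are classical. The binomial array has gain about $\sqrt{\pi M}$ [8]. Monotone responses were designed by factoring their derivative in [9], and the same device is used for bandlimited functions in [10]. The closest mathematical work is [11], which studies the least integral $\mathcal A_1$ of a single radially decreasing bandlimited function of unit height. We take the constant and its variational formula from there.

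The result of [11] does not bound the gain of a codebook. The beams of a codebook may have unrelated shapes, and each may have sidelobes, as the DFT beams do. Our LOS theorem shows that this freedom does not improve the constant. We know of no earlier bound of this kind for general codebooks, with or without a reflected path.

Sec. II gives the models, and Sec. III defines unimodal codebooks. Sec. IV states the problem and our constructions. Sec. V gives the bounds, Sec. VI evaluates them, and Sec. VII concludes.

## II. SYSTEM AND CHANNEL MODELS

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, identified with $[-\pi,\pi]$. We write $\langle f\rangle$ for the mean of $f$ over $\mathbb T$, and convolutions on $\mathbb T$ use this normalized measure. We set $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$.

### A. System Model

The transmitter has a linear array of $M\ge2$ antennas at half-wavelength spacing. The receiver has one antenna and lies in the far field. A path with spatial angle $v$ has *direction* $\theta=\pi v\in\mathbb T$ and steering vector
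$$\mathbf a(\theta)=[1,e^{i\theta},\dots,e^{i(M-1)\theta}]^T.$$

A *beam* is a unit vector $\mathbf b\in\mathbb C^M$. Its *response* is $p(\theta)=\mathbf a(\theta)^H\mathbf b$, and its *pattern* is $P=|p|^2\le M$. By the Fejér–Riesz theorem, the patterns are exactly the nonnegative trigonometric polynomials of degree at most $M-1$ with $\langle P\rangle=1$.

A *codebook* is a list of beams indexed by $k\in\mathbb Z_K$, with responses $p_k$ and patterns $P_k$. It is *steered* if $p_k(\theta)=p(\theta-k\tau)$ for one response $p$, where $\tau=2\pi/K$.

### B. Channel Model

We use the model of [1] with one LOS path and one NLOS path, so that $\mathbf h=g_0(\mathbf a(\theta)+\bar\gamma\,\mathbf a(\theta'))$. With transmit power $P_{\rm tx}$ and noise variance $\sigma^2$, the mean RSS of beam $k$ is
$$\mu_k=P_{\rm tx}|g_0|^2\,|p_k(\theta)+\gamma p_k(\theta')|^2+\sigma^2. \tag{1}$$

## III. UNIMODAL CODEBOOKS AND CORRESPONDING GAIN

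### A. Unimodal Structure

Since directions form a circle, we use cyclic unimodality, as in [2].

**Definition 1.** A sequence $(x_k)_{k\in\mathbb Z_K}$ is *unimodal* if some cyclic shift of it is first nondecreasing and then nonincreasing. A codebook is *$\eta$-unimodal* if (1) is unimodal for all $\theta,\theta'\in\mathbb T$ and all complex $\gamma$ with $|\gamma|^2\le\eta$.

The superlevel and sublevel sets of a unimodal sequence are arcs of $\mathbb Z_K$. The sequence is nondecreasing along both arcs from a minimizer to a maximizer, and its subsequences are unimodal. For distinct indices $m,i,j,t$ in cyclic order,
$$\min(x_i,x_t)\le\max(x_m,x_j). \tag{2}$$

**Remark 1.** The strict, non-cyclic condition [1, Eq. (9)] implies unimodality in our sense. Our condition is also preserved under limits, so requiring it for almost every channel is the same as requiring it for every channel. Our upper bounds therefore cover the assumption of [1].

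### B. Achievable Gain and Rate

The *guaranteed gain* and the *mean gain* of a codebook are
$$G=\min_\theta\max_kP_k(\theta),\qquad \bar G=\langle\max_kP_k\rangle .$$
If a fraction $\alpha$ of the block carries pilots, then under LOS the best beam supports the rate $(1-\alpha)\log(1+P_{\rm tx}|g_0|^2G/\sigma^2)$ in every direction. Without a unimodality constraint, both gains can be made arbitrarily close to $M$.

A codebook is *ordered* if a maximizer of $P_k(\theta)$ can be chosen to be nondecreasing in $\theta$ over one period. Here we may choose the origin of $\theta$ and the starting point and orientation of the indices.

## IV. PROBLEM FORMULATION AND PROPOSED CODEBOOKS

### A. Problem Formulation

We seek two quantities:

- $G^*(M,\eta)$, the supremum of $G$ over all $\eta$-unimodal codebooks of any size;
- $\bar G^*(M,K)$, the supremum of $\bar G$ over ordered $0$-unimodal codebooks with $K$ beams.

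The answer involves the monotone-delta constant
$$\mathcal A_1=\inf_u\frac{2\int x^2|u(x)|^2dx}{\int|x|\,|u(x)|^2dx}. \tag{3}$$
The infimum is over entire $u\ne0$ of exponential type at most $\pi$ with $xu\in L^2(\mathbb R)$. By [11, Eq. (1.5) and Thm. 1],
$$1.2750<\mathcal A_1<1.27714.$$

We use *Krein's theorem* [12, p. 154]: an entire function of type at most $2\pi$ that is nonnegative and integrable on $\mathbb R$ equals $|u|^2$ on $\mathbb R$, for some entire $u$ of type at most $\pi$. In [11], $|u|$ is required to be even. Applying Krein's theorem to the even part of $|u|^2$ shows that this restriction does not change (3).

### B. Proposed Codebooks

Fix $\delta\in(0,1/2)$. The Fourier transforms of the functions in (3) lie in $H_0^1(-\frac12,\frac12)$, and both integrals are continuous on this space. We can therefore choose a nearly optimal $u$ with $\hat u\in C_c^\infty(-\frac12,\frac12)$. After scaling $u$, the function
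$$F(x)=\int_{|x|}^\infty t\,(|u(t)|^2+|u(-t)|^2)\,dt$$
satisfies $\int F=1$ and $F(0)\ge1/\mathcal A_1-\delta$. It is an even Schwartz function that decreases on $[0,\infty)$, and $\hat F\in C_c^\infty(-1,1)$.

For $0\le s\le1$, define $F_s$ by $\hat F_s(\xi)=\hat F(\xi)/\operatorname{sinc}(s\xi)$. Set
$$P_{M,s}(\theta)=\frac{M^2}{M+1}\left[\sum_{n\in\mathbb Z}F_s\Big(\frac{M\theta}{2\pi}+nM\Big)+\frac{1+\cos\theta}{M^2}\right],\qquad V_M=P_{M,0}. \tag{4}$$
All three of our codebooks are steered.

**Codebook 1 (mean gain).** For $K\ge M$, use the pattern $P_{M,M/K}$.

**Codebook 2 (for $\eta M^3\to0$).** Let $K=\rho M$ for a fixed positive integer $\rho$. Let $\mathcal F$ be the Fejér kernel of degree $M-2$, and put
$$w(\theta)=\frac{(|\theta|+1/M)^{-1/2}}{|\sin\theta|+1/M},\qquad U(\theta)=c_M\int_{|\theta|}^\pi\sin t\,(w*\mathcal F)(t)\,dt,$$
where $c_M$ makes $\langle U\rangle=1$. Use the pattern $(1-\delta)V_M+\delta U$.

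**Codebook 3 (for $\eta M^3\to\infty$).** Put $g=(4/\eta)^{1/6}$, $\omega=2\pi/g^2$, $M'=\lceil M/2\rceil$ and $K=\lceil g\sqrt M\rceil$. Let
$$A(\theta)=g\Big(1-\frac{|\theta|}\omega\Big)_++(1+3\delta)\Big(1-\frac{|\theta|}\pi\Big)+\delta,\qquad \tilde A=A*V_{M'}. \tag{5}$$
Use the response $e^{-i(M'-1)\theta}\tilde A(\theta)/\langle\tilde A^2\rangle^{1/2}$.

**Remark 2.** The amplitude (5) is a narrow triangle on a ramp that covers all directions. The ramp is just steep enough to outweigh the slope of the reflected copy of the triangle. As $\delta,\eta\to0$, the ramp takes one third of the transmit power.

## V. BOUNDS ON THE GAIN

### A. Gain of the Proposed Codebooks

**Theorem 1.**

(a) For all large $M$ and every $K\ge M$, Codebook 1 is ordered and $0$-unimodal, with $\bar G\ge\frac{M^2}{M+1}F(0)$.

(b) If $M\to\infty$ and $\eta M^3\to0$, then Codebook 2 is eventually $\eta$-unimodal, with $G\ge(1-\delta)\frac{M^2}{M+1}F(\frac1{2\rho})$.

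(c) If $\eta\to0$ and $\eta M^3\to\infty$, then Codebook 3 is eventually $\eta$-unimodal, with $G\ge(1-O(\delta)-o(1))(4/\eta)^{1/3}$.

*Proof.* See Appendix A. ∎

### B. Upper Bounds for Any Unimodal Codebook

**Theorem 2.** Suppose that a $0$-unimodal codebook is ordered or has $G\ge3M/4$. Then
$$\bar G\le(1/\mathcal A_1+o(1))M\qquad(M\to\infty),$$
uniformly over such codebooks. Since $3/4<1/\mathcal A_1$, every $0$-unimodal codebook has $G\le(1/\mathcal A_1+o(1))M$.

*Proof.* See Appendix B. ∎

**Theorem 3.** Every $\eta$-unimodal codebook satisfies
$$G\le(1+o(1))(4/\eta)^{1/3}\qquad(\eta\to0),$$
uniformly in $M$ and $K$. For $0<\eta\le1/4$, it also satisfies $G\le2(1+\eta^{-1/2})^2$.

*Proof.* See Appendix C. ∎

Together, these theorems answer our question.

**Corollary 1.**

(a) If $M\to\infty$ and $\eta M^3\to0$, then $G^*(M,\eta)\sim M/\mathcal A_1$.

(b) If $\eta\to0$ and $\eta M^3\to\infty$, then $G^*(M,\eta)\sim(4/\eta)^{1/3}$.

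(c) For all $M$ and $0\le\eta\le1$, $G^*(M,\eta)$ is within an absolute constant factor of $\min\{M,\eta^{-1/3}\}$.

(d) As $M\to\infty$, $\bar G^*(M,K)\sim M/\mathcal A_1$ uniformly in $K\ge M$.

*Proof.* For (a), (b) and (d), combine Theorems 1–3 and let $\delta\to0$ and $\rho\to\infty$.

The upper bound in (c) follows from $G\le M$, Theorem 3 and monotonicity in $\eta$. By (b), there are $\eta_0,C_0>0$ such that $G^*(M,\eta)\ge\eta^{-1/3}$ when $C_0M^{-3}\le\eta\le\eta_0$. Put $\eta'=\max(\eta,C_0M^{-3})$. If $\eta'\le\eta_0$, use $G^*(M,\eta)\ge G^*(M,\eta')$. Otherwise $\min\{M,\eta^{-1/3}\}$ is bounded, and a single omnidirectional beam gives $G^*\ge1$. ∎

### C. Phase-Only Beams

Our constructions use amplitude control. The transmitter in [1] has only phase shifters, so every weight has modulus $M^{-1/2}$. Theorems 2 and 3 still apply to it, and there is a further obstruction.

**Theorem 4.** For $M\ge3$, the pattern of every phase-only beam has at least two local maxima on $\mathbb T$. If such a beam generates a $0$-unimodal steered codebook with $K$ beams, then
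$$K\,|\sin(\pi(M-1)/K)|\le eM.$$
In particular, $K<4M$ whenever $M\ge21$.

*Proof.* See Appendix D. ∎

## VI. NUMERICAL EXAMPLES

The values in this section come from the formulas above, not from simulation.

### A. Line of Sight

For large $M$, the DFT codebook has $G/M\to4/\pi^2$ and $\bar G/M\to\int_{-1/2}^{1/2}\operatorname{sinc}^2x\,dx\approx0.7737$. Table I compares it with the optimum.

| Codebook | Loss in $G$ | Loss in $\bar G$ |
|---|---|---|
| DFT, $K=M$ | 3.92 dB | 1.11 dB |
| Best ordered unimodal, any $K$ | 1.06 dB | 1.06 dB |
| Unconstrained, $K/M\to\infty$ | 0 dB | 0 dB |

**TABLE I:** Asymptotic loss relative to the full array gain $M$.

The unimodality of the DFT codebook does not extend to equispaced steering codebooks of the sizes simulated in [1], namely $M=50$ and $K\in\{64,128\}$. Place the receiver at an offset of $2\pi/50$ from beam $0$. Beams $0$ and $K/2$ have nulls there, while beams $K/4$ and $3K/4$ do not. Hence (2) fails on an open set of directions, even under pure LOS.

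### B. One Reflected Path

At the 10 dB margin used in [1], the explicit bound in Theorem 3 gives $G<35$ for every array size. The leading term $(4/\eta)^{1/3}$ equals $7.4$, $15.9$ and $34.2$ at margins of 20, 30 and 40 dB, respectively. Asymptotically, each doubling of the gain requires 9 dB more margin.

## VII. CONCLUSION

We determined the beamforming gain that is compatible with a unimodal RSS. Under pure LOS, unimodality costs 1.06 dB. A reflected path changes the order of the gain once its relative power is large compared with $M^{-3}$, and the gain then saturates at $(4/\eta)^{1/3}$.

These results concern the hypothesis of unimodal bandit algorithms. Such algorithms may still succeed on many channels where the hypothesis fails. We have not determined the sharp constant when $\eta M^3$ tends to a positive limit, the best mean gain of unordered codebooks, or the best gain with phase-only beams.

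## APPENDIX

### A. Proof of Theorem 1

**Step 1: The patterns (4).** For $s>0$, $F$ is the moving average of $F_s$ over a window of length $s$. Hence
$$F_s(x+s/2)-F_s(x-s/2)=sF'(x). \tag{6}$$
Summing (6) at $x+s/2,\,x+3s/2,\dots$ shows that $F_s(x)\ge0$ for $x\ge0$, and $F_s$ is even. By Poisson summation, (4) has degree at most $M-1$ and mean one. It is therefore a pattern.

Let $\tilde F=\sum_nF(\cdot+nM)$. On $[0,M/4]$, we have $F'\le0$, while $\tilde F'-F'$ vanishes at $0$ and has derivative $O(M^{-5})$. On $[M/4,M/2]$, the function $\tilde F'$ vanishes at $M/2$ and has derivative $O(M^{-5})$. Thus
$$\tilde F'(x)\le CM^{-4}\sin(2\pi x/M),\qquad0\le x\le M/2. \tag{7}$$
For large $M$, the cosine term in (4) dominates this error, so $V_M$ decreases on $[0,\pi]$. Since $\int|x|F<\infty$, we also have
$$\langle|\theta|V_M\rangle=O(1/M). \tag{8}$$

**Step 2: Codebook 1.** Let $s=M/K$, and let $\Phi(x)$ be the bracket in (4) at $\theta=2\pi x/M$. By (6) and (7), for $0<x<M/2$ and large $M$,
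$$\Phi(x+\tfrac s2)-\Phi(x-\tfrac s2)=s\tilde F'(x)-\frac2{M^2}\sin\frac{\pi s}M\sin\frac{2\pi x}M\le s\Big(\frac C{M^4}-\frac4{M^3}\Big)\sin\frac{2\pi x}M<0 .$$
The left side is odd in $x$. The RSS therefore has one run of rises and one run of falls, and the nearest beam is best. The average of $\Phi$ over $[-s/2,s/2]$ is at least $F(0)$, which proves (a).

**Step 3: A sufficient condition.** In a steered codebook, the offsets $\theta-k\tau$ cut $\mathbb T$ into intervals of length $\tau$. Call an interval *regular* if it lies in $[0,\pi]$ or in $[-\pi,0]$. Suppose that on every regular interval the RSS is larger at the end nearer to $0$. At most one remaining interval contains $0$, and at most one contains $\pi$. Each lies between the run of rises and the run of falls, so the RSS is unimodal.

**Step 4: Codebook 2.** In this step, positive constants $c,C$ may depend on $\delta$ and $\rho$. Integration by parts gives
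$$1/c_M=\langle w\cdot((\theta\sin\theta)*\mathcal F)\rangle.$$
The Fejér mean of the Lipschitz function $\theta\sin\theta$ differs from it by $O(M^{-1}\log M)$. Also $\langle w\rangle=O(\sqrt M\log M)$ and $w\,\theta\sin\theta\le\sqrt\pi$. Hence $c_M\ge c$.

We have $\mathcal F\ge cM$ on $[-1/M,1/M]$, and $w$ changes by a bounded factor over distances $1/M$. Thus $w*\mathcal F\ge cw$. Let $P$ be the pattern of Codebook 2. Integrating $-U'$ over the middle third of a regular interval $[t,t+\tau]\subset[0,\pi]$ gives
$$P(t)-P(t+\tau)\ge cM^{-1}(t+1/M)^{-1/2}.$$
Since $P$ decreases on $[0,\pi]$ and has mean one, $P(t)\le\min(M,\pi/t)\le C/(t+1/M)$. Therefore
$$\sqrt{P(t)}-\sqrt{P(t+\tau)}\ge c/M.$$
The reflected path changes each amplitude by at most $\sqrt{\eta M}=o(1/M)$, so Step 3 applies. Finally, $G\ge(1-\delta)V_M(\tau/2)$, which proves (b).

**Step 5: Codebook 3.** Put $\epsilon=\sqrt\eta=2/g^3$. The choice of $K$ gives $M\tau\to\infty$ and $\tau/\omega\to0$. We have $\delta\le\tilde A\le g+3$, and $\tilde A$ has Lipschitz constant at most $(1+O(\epsilon))/(\pi\epsilon)$.

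If $f$ is even, Lipschitz and nonincreasing on $[0,\pi]$, then for $\theta\in[0,\pi]$,
$$-(f*V_{M'})'(\theta)=\frac1{2\pi}\int_0^\pi|f'(t)|\,[V_{M'}(\theta-t)-V_{M'}(\theta+t)]\,dt\ge0.$$
So the smoothed triangle is nonincreasing on $[0,\pi]$. By (8), smoothing changes the ramp by $O(1/M)=o(\tau)$. Hence $\tilde A$ eventually drops by at least $(1+2\delta)\tau/\pi$ across every regular interval.

Up to normalization, the received amplitude is the modulus of $\tilde A(\theta-k\tau)+\gamma'\tilde A(\theta'-k\tau)$, where $|\gamma'|\le\epsilon$ and $\gamma'$ does not depend on $k$. Let $z$ and $z'$ be the values of this expression at the nearer and farther ends of a regular interval. Its second term changes by at most $(1+\delta)\tau/\pi$ and has modulus $O(\epsilon g)=o(1)$. Thus
$$|\arg(z-z')|\le\arcsin\frac{1+\delta}{1+2\delta}<\frac\pi2,\qquad\arg(z+z')=o(1).$$
It follows that $|z|^2-|z'|^2=\operatorname{Re}[(z-z')\overline{(z+z')}]>0$, and Step 3 applies.

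For $|\theta|\le\tau/2$, (8) gives $\tilde A(\theta)\ge A(\theta)-O(g/(\omega M))\ge(1-o(1))g$. Moreover,
$$\langle\tilde A^2\rangle\le\langle A^2\rangle=\tfrac23+\tfrac13+O(\delta)+O(1/g).$$
This proves (c). ∎

### B. Proof of Theorem 2

Put $\lambda=2/\mathcal A_1>3/2$. We bound the difference of two consecutive patterns by its first moment, and these moments telescope. The first lemma allows the two patterns to cross several times. Its decomposition is of Markov–Lukács type [13, Sec. 1.21].

**Lemma 1.** Let $D$ be a real entire function of type at most $2\pi$ with $\int(1+|x|)|D|<\infty$. Let $0\le a\le0.305$. If $D(\pm a)=0$ and $xD(x)\ge0$ for $|x|\ge a$, then $\int|D|\le\lambda\int xD$.

*Proof.* If $a=0$, Krein's theorem gives $D=x|u|^2$, and (3) applies.

Let $a>0$ and $D\ne0$. The function $D/(x^2-a^2)$ changes sign at an odd number of points $r_1,\dots,r_n\in[-a,a]$. By Krein's theorem,
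$$D=(x^2-a^2)\prod_j(x-r_j)\,|v|^2.$$
Write each $x-r_j$ as a convex combination of $x-a$ and $x+a$, and expand. Then $D$ is a nonnegative combination of terms $(x-a)^i(x+a)^j|v|^2$, with $i,j\ge1$ and $i+j=n+2$ odd. By the triangle inequality and the symmetry $D(x)\mapsto-D(-x)$, it suffices to treat $D=(x+a)|u|^2$, where $u(a)=0$ and $xu\in L^2$.

Since $|x+a|\le(x+a)^2+\frac14$,
$$\tfrac32xD-|D|\ge Q|u|^2,\qquad Q(x)=\tfrac12(x+a)(x-2a)-\tfrac14 .$$
The quadratic $Q$ is convex, with $Q(a)<0$ and $Q(a\pm1)=\frac12(\frac12\pm a-2a^2)>0$. Hence $Q(a+l)>0$ for all integers $l\ne0$. The function $Q|u|^2$ is integrable and extends to an entire function of type at most $2\pi$. Poisson summation gives
$$\int Q|u|^2=\sum_{l\in\mathbb Z}Q(a+l)|u(a+l)|^2\ge0.\qquad∎$$

Let $\phi_R(x)=\max(-R,\min(x,R))$.

**Lemma 2.** For every $\delta>0$ there is $R\ge1$ with the following property. Let $D$ be a real trigonometric polynomial of period $M$ and degree less than $M$. Let $\Omega\supset[-R,R]$ be an interval of length $M$, and suppose that $D(\pm a)=0$ with $0\le a\le0.305$. Let $W$ be the integral of $|D|$ over $\{x\in\Omega:|x|>a,\ xD(x)<0\}$. Then
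$$\int_\Omega|D|\le(\lambda+\delta)\int_\Omega\phi_RD+R^3W .$$

*Proof.* Otherwise, for each integer $R$ there is a counterexample $D_R$, with its own $M$, $\Omega$, $a_R$ and $W_R$. Normalize it so that $\int_\Omega|D_R|=1$. Its Fourier coefficients have modulus at most $1/M$, so $|D_R(z)|\le2e^{2\pi|\operatorname{Im}z|}$. Along a subsequence, $a_R\to a$ and $D_R\to D$ locally uniformly.

The failure of the inequality gives $\int_\Omega\phi_RD_R\le1/(\lambda+\delta)$ and $R^3W_R\le1+(\lambda+\delta)R$. In particular, $RW_R\to0$, and
$$\int_\Omega|\phi_RD_R|\le\int_\Omega\phi_RD_R+2RW_R+1=O(1).$$
For $r\le R$, the mass of $|D_R|$ in $\Omega\setminus[-r,r]$ is therefore $O(1/r)$. Hence $\int|D|=1$.

The limit has $D(\pm a)=0$ and $xD\ge0$ for $|x|\ge a$. For $1\le r\le R$, we have $\int_{-r}^rxD_R\le\int_\Omega\phi_RD_R+RW_R$. Letting $R\to\infty$ and then $r\to\infty$ gives $\int xD\le1/(\lambda+\delta)$. This contradicts Lemma 1. ∎

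Now rescale by setting $f_k(x)=P_k(2\pi x/M)/M$. Then $0\le f_k\le1$ and $\int_0^Mf_k=1$. Put $D_k=f_{k+1}-f_k$ and $E=\max_kf_k$, so that $\bar G=\int_0^ME$.

**Step 1: The beams are almost ordered.** We claim that we can choose a best beam $\kappa(x)\in\{0,\dots,K-1\}$ with the following properties.

1. If $x,x'\in[1,M-1]$ and $x'\ge x+1$, then $\kappa(x)\le\kappa(x')$.
2. Suppose that $2\le x_1<x_2\le M-2$ and $\kappa(x_1)\le k<\kappa(x_2)$. Then there are $y_k\in[x_1-1,x_2+1]$ and $a_k\in[0,0.305]$ with $D_k(y_k\pm a_k)=0$. Moreover, $\kappa\le k$ on $[1,y_k-a_k)$ and $\kappa>k$ on $(y_k+a_k,M-1]$.

For an ordered codebook, take $\kappa$ nondecreasing and delete the beams that it never selects. Let $y_k$ be the point where $\kappa$ jumps from $k$ to $k+1$, and let $a_k=0$.

Suppose instead that $E\ge3/4$. Let $x,x'$ be at circular distance $d$. The largest eigenvalue of the Gram matrix of the two normalized steering vectors gives
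$$f_k(x)+f_k(x')\le1+\frac{|\sin\pi d|}{M\sin(\pi d/M)}.$$
For $d>1$, the fraction is at most $1/(2d)<1/2$. On $[0.61,1]$, it converges uniformly to $\operatorname{sinc}d<0.492$. So for large $M$, no beam is best at two points at distance $0.61$ or more.

Label the beams so that beam $0$ is best at $x=0$. For $x\in[1,M-1]$, the set $J(x)$ of best beams is then an interval in $\{1,\dots,K-1\}$. By continuity, $J(y)\subset J(x)$ for $y$ near $x$. On the connected set of pairs in property 1, the intervals $J(x)$ and $J(x')$ are disjoint, and their order is locally constant. After reversing the indices if needed, $J(x)$ always lies below $J(x')$. Taking $\kappa=\min J$ gives property 1.

For property 2, partition $[1,M-1]$ into the relatively open sets $\{\max J\le k\}$ and $\{\min J>k\}$ and the closed set $Z=\{x:k,k+1\in J(x)\}$. The first set contains $[1,x_1-1]$, and the second contains $[x_2+1,M-1]$. So $Z$ is nonempty, and its diameter is less than $0.61$. Let $y_k\pm a_k$ be its extreme points. Connectedness gives the stated behavior of $\kappa$ on either side.

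**Step 2: Differences of the wrong sign have bounded mass.** For fixed $x$, call $D_k(x)$ *wrong* if it is negative with $k<\kappa(x)$, or positive with $k\ge\kappa(x)$. By unimodality, the wrong differences lie on one monotone run between beam $0$ and a minimizer. Their moduli therefore sum to at most $f_0(x)$. Unimodality also gives $\sum_k|D_k(x)|\le2$.

Let $W_k$ be the quantity $W$ of Lemma 2 for $D_k$ on $[0,M]$, with the origin moved to $y_k$. Use the first bound on $[1,M-1]$ and the second on the rest of the period. Summing over the indices in property 2, we obtain
$$\sum_kW_k\le5. \tag{9}$$

**Step 3: Telescoping.** Fix $\delta$, the corresponding $R$, and a length $H\ge2$. Place as many consecutive windows $[x_1,x_2]$ of length $H$ as fit in $[R+1,M-R-1]$. For one window, put $k_1=\kappa(x_1)$ and $k_2=\kappa(x_2)$. Let $\psi(x)$ be $x$ clipped to $[x_1-1-R,\,x_2+1+R]$, an interval of length $H'=H+2R+2$.

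For $k_1\le k<k_2$, consider $\psi(x)-y_k-\phi_R(x-y_k)$. It vanishes for $|x-y_k|\le R$, has the sign of $x-y_k$ wherever it is nonzero, and has modulus at most $H'$. Since $\int_0^MD_k=0$,
$$\int_0^M\phi_R(x-y_k)D_k\le\int_0^M\psi D_k+H'W_k.$$
The integrals on the right sum to $\int_0^M\psi(f_{k_2}-f_{k_1})\le H'$. By Lemma 2,
$$\sum_{k_1\le k<k_2}\int_0^M|D_k|\le(\lambda+\delta)H'+C\sum_{k_1\le k<k_2}W_k, \tag{10}$$
where $C$ depends only on $\delta$ and $H$.

For $x\in[x_1+1,x_2-1]$, we have $k_1\le\kappa(x)\le k_2$, so
$$2E(x)\le f_{k_1}(x)+f_{k_2}(x)+\sum_{k_1\le k<k_2}|D_k(x)|.$$
Hence $2\int_{x_1}^{x_2}E$ is at most $6$ plus the left side of (10). Different windows use disjoint ranges of $k$. Summing over the windows and using (9) gives
$$2\bar G\le\frac MH\big[(\lambda+\delta)(H+2R+2)+6\big]+O_{\delta,H}(1).$$
Let $M\to\infty$, then $H\to\infty$, and then $\delta\to0$. ∎

### C. Proof of Theorem 3

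Put $\epsilon=\sqrt\eta$ and suppose that $G\ge g^2>0$. Let $A_k(\theta)=|p_k(\theta)|$, and let $t(\theta)$ and $m(\theta)$ be its first maximizer and first minimizer. Define
$$B_k(\theta)=g\,\frac{A_k(\theta)}{A_{t(\theta)}(\theta)}\le\min(g,A_k(\theta)).$$
Given $\theta$ and $\theta'$, take $|\gamma|=\epsilon g/A_{t(\theta')}(\theta')\le\epsilon$. The sequence $x_k=|p_k(\theta)+\gamma p_k(\theta')|$ is unimodal for every phase of $\gamma$, and
$$|x_k-A_k(\theta)|\le\epsilon B_k(\theta'). \tag{11}$$

In Steps 1–5, we fix $c>2$, take $g^3=c/\epsilon$, and derive a contradiction for small $\epsilon$. Implied constants depend only on $c$.

**Step 1: A slope inequality.** Write $A_k=A_k(\theta)$, $B_k=B_k(\theta')$, $m=m(\theta)$ and $t=t(\theta)$. Suppose that the distinct indices $m,i,j$ occur in this order on an arc from $m$ to $t$, and that $A_j\le g/2$. Suppose also that either

- (I) $A_i>A_m+2\epsilon g$, or
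- (II) $B_i=g>B_m$.

We claim that
$$A_j-A_i\ge\epsilon|B_i-B_j|. \tag{12}$$

For $\epsilon<1/4$, (11) gives $x_t>\max(x_m,x_j)$. Then (2) gives $x_i\le\max(x_m,x_j)$.

If $B_i\ge B_j$, choose the phase so that $x_i=A_i+\epsilon B_i$. Either hypothesis gives $x_i>x_m$. Hence $A_i+\epsilon B_i\le x_j\le A_j+\epsilon B_j$.

If $B_i<B_j$, then (I) holds, and we can choose the phase so that $x_j=A_j-\epsilon B_j$. Again $x_i>x_m$, so $A_i-\epsilon B_i\le x_i\le A_j-\epsilon B_j$. This proves (12).

**Step 2: Dividing the codebook into blocks.** Call the arc $I(\theta)=\{k:B_k(\theta)>g/2\}$ the *main lobe* of $\theta$. Since $\langle A_k^2\rangle=1$, each beam belongs to the main lobes of at most a fraction $4/g^2$ of the directions.

Recall that a finite family of intervals with at most $r$ pairwise disjoint members can be met by $r$ points. For arcs of a cycle, $r+1$ points suffice. Choose a largest family of pairwise disjoint main lobes $I(\theta_1),\dots,I(\theta_N)$. Then $N+1\ge g^2/4$. Call the beams $t(\theta_n)$ *marks*, and call the closed arcs between consecutive marks *blocks*. We need two facts.

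*(i) Each block contains $t(\theta)$ for at most a fraction $16/g^2$ of the directions.* A main lobe that meets the block either contains one of its two marks or lies in its interior. An interior lobe can meet only the two selected lobes of those marks. By maximality, no three interior lobes are pairwise disjoint. So four beams meet all the main lobes in question.

*(ii) If $A_m<g/4$, then the arc $X=\{k:A_k\le A_m+2\epsilon g\}$ meets at most 12 blocks.* At most one selected lobe contains $m$, and we set its mark aside. Let $i,j$ be consecutive remaining marks in $X$ on one arc from $m$ to $t$. Apply (II) with $\theta'$ equal to the direction that defines the mark $i$. Then (12) gives $A_j-A_i\ge\epsilon g/2$. Each of the two arcs thus has at most five such marks, so $X$ contains at most 11 marks.

**Step 3: A length for each pair of neighbors.** Give the edge from $k$ to $k+1$ the length
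$$\ell_k=\sup_\theta|B_{k+1}(\theta)-B_k(\theta)|\le g.$$
Each block has length at least $g/2$. Call a block *long* if its length exceeds $g^2$, and shrink its edges proportionally so that its length becomes $g^2$. We obtain a circle with distance $d$ and total length $L\ge Ng/2\ge2g$.

Interpolate $A_k(\theta)$ and $B_k(\theta)$ linearly along the edges of positive length. This gives functions $A(s,\theta)\ge B(s,\theta)$ on the circle. By convexity,
$$\Big\langle\int A(s,\cdot)^2ds\Big\rangle\le L. \tag{13}$$

**Step 4: Power outside the main lobe.** We claim that, for every $\theta$,
$$A(s,\theta)\ge T(s):=\min\{g/4,\ \epsilon\,(d(s,m)-12g^2)_+\}.$$
This is clear if $A_m\ge g/4$. Otherwise, walk from $m$ to $t$ along either arc, so that $A$ is nondecreasing. By (ii), the edges that start in $X$ have total length at most $12g^2$.

Consider any other edge, from $i$ to $j$, with $A_i<g/4$. If $A_j\le g/2$, take the supremum over $\theta'$ in (12) under (I). This shows that the slope on the edge is at least $\epsilon$. If $A_j>g/2$, the slope is at least $1/4\ge\epsilon$. This proves the claim.

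The integral of $T^2$ does not depend on $\theta$, so (13) gives $\int T^2\le L$. Since $d(s,m)\ge L/4$ on half of the circle, it follows that $L=O(1/\epsilon)=O(g^3)$. Hence $T=O(1)$, the cap $g/4$ is inactive, and
$$\int T^2=\frac23\epsilon^2\Big(\frac L2-12g^2\Big)_+^3\ge\frac{\epsilon^2L^3}{12}-O(g^2). \tag{14}$$

**Step 5: Power in the main lobe.** There are at most $L/g^2=O(g)$ long blocks. Only $O(1)$ blocks lie within distance $g$ of each one. By (i), for all but a fraction $O(1/g)$ of the directions, $t(\theta)$ is farther than $g$ from every long block.

For these directions, $B(\cdot,\theta)$ is 1-Lipschitz within distance $g$ of $t(\theta)$. Hence
$$A(s,\theta)\ge S(s):=(g-d(s,t(\theta)))_+,\qquad\int S^2=\tfrac23g^3.$$
The support of $S$ contributes only $O(g)$ to $\int T^2$. We use $A\ge S$ on that support and $A\ge T$ elsewhere. For the remaining directions, we use $A\ge T$ everywhere. Averaging and applying (13) and (14) gives
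$$\frac23g^3\le L-\frac{\epsilon^2L^3}{12}+O(g^2)\le\frac4{3\epsilon}+O(g^2),$$
where the maximum over $L$ is attained at $L=2/\epsilon$. Thus $c\le2+O(1/g)$, which is false for small $\epsilon$. So $G<(c^2/\eta)^{1/3}$ for every $c>2$ and all sufficiently small $\eta$.

**Step 6: The explicit bound.** Now let $g^2=G$ and $\epsilon\le1/2$. Let $l$ be a median of $t(\theta)\in\{0,\dots,K-1\}$. Split $\mathbb T$ into two sets of equal measure, with $t\le l$ on one and $t\ge l$ on the other. Put $Y=\max(A_0,A_l)$, so that $\langle Y^2\rangle\le2$.

Choose one direction from each set such that the two values of $Y^2$ sum to at most $4$. Name them $\theta,\theta'$ so that $Y(\theta)\le Y(\theta')$. Align the phase of $\gamma$ at the beam $t(\theta')$. Then $x_{t(\theta')}\ge\epsilon g$, and $x_{t(\theta)}\ge(1-\epsilon)g\ge\epsilon g$. The arc $\{k:x_k\ge\epsilon g\}$ therefore contains $0$ or $l$. Hence
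$$\epsilon g\le Y(\theta)+\epsilon Y(\theta')\le\sqrt2\,(1+\epsilon),$$
which gives $G\le2(1+1/\epsilon)^2$. ∎

### D. Proof of Theorem 4

Write $P=\sum_jc_je^{ij\theta}$. For a phase-only beam, $|c_{M-1}|=1/M$, and $c_1$ is a sum of $M-1$ terms of modulus $1/M$.

**Step 1: There is a sidelobe.** We use a multiplier argument familiar from the theory of typically real polynomials. Suppose that $P$ has only one local maximum. Then $P'$ changes sign exactly twice, so $\chi P'\ge0$ for some $\chi(\theta)=\cos(\theta-\theta_0)-\cos\theta_1$.

The leading coefficient of $\chi P'$ has modulus $(M-1)/(2M)$, and its mean is at most $|c_1|$. By the Fejér–Riesz theorem, the mean is at least twice the modulus of the leading coefficient. Hence $|c_1|\ge(M-1)/M$.

All the terms of $c_1$ must then be equal, so the beam is a multiple of a steering vector. Its pattern has $M-1\ge2$ zeros and hence at least two local maxima. This is a contradiction.

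**Step 2: The bound on $K$.** Let $x_k\ge0$ be unimodal, with differences $d_k=x_{k+1}-x_k$. Let the two arcs from a maximizer to a minimizer have $r$ and $K-r$ edges. Summation by parts gives $\sum_kx_k\ge\sum_kw_k|d_k|$, where the weights $w_k$ run through $\frac12,\frac32,\dots$ along each arc.

Concavity of the logarithm gives $\prod_{j=1}^r(j-\frac12)\ge(r/e)^r$. Also $r^r(K-r)^{K-r}\ge(K/2)^K$. By the arithmetic–geometric mean inequality,
$$\frac1K\sum_kx_k\ge\frac K{2e}\prod_k|d_k|^{1/K}.$$

Take $x_k=P(\theta-k\tau)$ and average over $\theta$. With $D(\theta)=P(\theta+\tau)-P(\theta)$, Jensen's inequality gives
$$1\ge\frac K{2e}\exp\langle\log|D|\rangle.$$
By Jensen's formula, the exponential is at least the modulus of the coefficient of $e^{i(M-1)\theta}$ in $D$, which is $2|\sin(\pi(M-1)/K)|/M$. This is the stated bound.

Finally, $K\sin(\pi(M-1)/K)$ increases in $K$ for $K\ge M$. For $M\ge21$ and $K\ge4M$, it is at least $4M\sin(5\pi/21)>2.72M>eM$. ∎
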